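# An exact rolled-off passivity theorem for networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any finite number of nonlinear systems on $L_2$, coupled through a stable LTI system. Every increment of each system is required to satisfy one of finitely many pairs of gain and passivity bounds, as in rolled-off passivity. We give a necessary and sufficient condition for all such networks to be well-posed with finite incremental gain. It consists of a linear stability test and a frequency domain matrix inequality for each combination of bounds. It yields the exact worst-case gain, and remains necessary when the systems are causal and time-invariant. We also give an exact condition for possibly noncausal systems whose Scaled Relative Graphs (SRGs) lie in compact symmetric regions without holes.

## 1. Introduction

The incremental small gain and passivity theorems of Zames [1] each require one inequality to hold for all pairs of signals. Mixed theorems [2, 3, 4] let gain and passivity share this task. In the *rolled-off passivity theorem* of Chaffey [5], every increment of a system $H_i$ either has gain at most $\mu_i$, or is passive with gain at most $\gamma_i$. If passivity is strict for one of two such systems, their negative feedback interconnection has finite incremental gain provided

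$$\mu_1\mu_2<1,\qquad \mu_1\gamma_2<1,\qquad \mu_2\gamma_1<1. \tag{1}$$

That theorem is an instance of separation of SRGs [6, 7], a method which has since advanced considerably. Chaffey, Kharitenko, Forni and Sepulchre [8] correct the assumptions of the separation theorem, and obtain existence of solutions by raising the loop gain from zero. Chen, Khong and Sepulchre [9, 10] remove the chord assumption and treat unbounded systems, taking well-posedness as a hypothesis. Baron-Prada et al. [11] avoid the homotopy for certain circular regions. All of these are sufficient conditions for a loop of two operators. For LTI components there are results on large interconnections of mixed systems [12], and Yang, Chen and Qiu [13] give exact conditions for rings and a stability test for cactus networks.

For a general network of nonlinear systems, the closest results take one of two routes. The first assigns a fixed quadratic inequality to each system [14, 15], [8, Cor. 2]. This is lossless for time-varying systems described by gain bounds [16, 17]. The second, due to Krebbekx, Tóth and Das [18], collects all the nonlinearities in one operator and uses its SRG. Rolled-off passivity is not a convex constraint, and both routes average its two alternatives. Example 1 shows that this can remove the whole advantage over the small gain theorem.

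Here we determine exactly when rolled-off passivity guarantees stability of a network with stable LTI coupling. A *mode* selects one alternative for each system. Theorem 1 shows that the modes can be certified separately, by constant multipliers which need not agree. The certificates prove existence of solutions and give the exact worst-case gain. If some mode has none, there are causal, time-invariant systems in the class which make the network unstable.

For constant lossless coupling, we deduce a direct generalization of (1): a small gain condition should hold whenever any *one* system is assigned its rolled-off gain. For connected scalar networks with small passivity margins, this is sharp except in the case of equality (Corollary 2).

Section 2 gives preliminaries, and Section 3 introduces modes and their multipliers. Section 4 states and proves the main result, together with a version for general SRG bounds. Section 5 contains examples, the last of which shows that the stability question is coNP-hard.

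## 2. Preliminaries

### 2.1 Signals and systems

We write $L_2$ for the real Hilbert space of square integrable signals $[0,\infty)\to\mathbb R^n$. Signals in $L_2[0,\ell]$ are extended by zero. Truncation to $[0,T]$ is denoted $P_T$, and delay by $\tau$ is denoted $S_\tau$. Operators are single-valued and everywhere defined. An operator $H$ is *causal* if $P_TH=P_THP_T$ for all $T$, and *time-invariant* if $HS_\tau=S_\tau H$ for all $\tau\ge0$.

We study the network

$$y_i=H_i(e_i)\quad(i=1,\dots,N),\qquad e=u+My. \tag{2}$$

Each $H_i$ is a Lipschitz operator on $L_2(\mathbb R^{n_i})$. The coupling $M$ is a stable LTI system, that is, it has a real transfer matrix in $H_\infty$. Put $H=\operatorname{diag}(H_i)$.

The network is *stable* if $I-MH$ is a bijection of $L_2$ with Lipschitz inverse. Thus stability includes existence and uniqueness of solutions. We denote by $\Gamma(H)$ the incremental gain (Lipschitz constant) of $u\mapsto y$, with $\Gamma(H)=\infty$ if the network is not stable.

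A map $F$ is *bounded below* if $\|F(x)-F(x')\|\ge\kappa\|x-x'\|$ for some $\kappa>0$ and all $x,x'$. The next lemma is the classical method of continuity; compare [8].

**Lemma 1.** *Let $F_t$ be Lipschitz operators on a Hilbert space, indexed by a connected set, with $\operatorname{Lip}(F_{t'}-F_t)\to0$ as $t'\to t$. If every $F_t$ is bounded below and one is onto, then all are onto.*

*Proof.* Let $F_t$ have lower bound $\kappa$, and let $\operatorname{Lip}(F_{t'}-F_t)<\kappa/2$. Both maps have lower bound $\kappa/2$. If either is onto, the contraction principle shows that the other is onto. Surjectivity is therefore locally constant. ∎

We also use a theorem of Edelstein [19]: *the points which have a nearest point in a given nonempty closed subset of a Hilbert space are dense.*

### 2.2 Scaled relative graphs

Say that a pair of signals $(e,y)$ has *type* $z\in\mathbb C$ if

$$\langle e,y\rangle=\operatorname{Re}z\,\|e\|^2,\qquad \|y\|=|z|\,\|e\|.$$

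If $e\neq0$, the type is determined up to conjugation. The pair $(0,0)$ has every type. The set $\operatorname{SRG}(H)$ of [6] consists of the types of the increments $(x-x',H(x)-H(x'))$ with $x\ne x'$.

A *complex structure* is a bounded linear operator $J$ with $J^*=-J$ and $J^2=-I$. For $z=a+jb$, put $z[J]=aI+bJ$. Its SRG is $\{z,\bar z\}$, and its adjoint is $z[-J]$.

A pair of type $z$ can be written $y=ae+bf$, with $f\perp e$ and $\|f\|=\|e\|$. Set $Je=f$ and $Jf=-e$, and pair off an orthonormal basis of $\{e,f\}^\perp$ in the same way. This shows that, in $L_2$ or $L_2[0,\ell]$,

$$(e,y)\text{ has type }z\iff y=z[J]e\text{ for some complex structure }J. \tag{3}$$

Truncating $e$ and $f$, and then restoring orthogonality and equality of norms, shows that compactly supported pairs are dense among the pairs of type $z$.

A *region* is a nonempty compact subset of $\mathbb C$ which is symmetric about the real axis and has connected complement. The following lemma shows that a region containing the SRG of an operator also constrains its generalized adjoint derivatives. For maximal monotone operators, the analogous fact is due to Poliquin and Rockafellar [20].

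**Lemma 2.** *Let $H$ be an operator on $L_2$ with SRG in a region $\mathcal R$. Suppose that $x_0,p,q\in L_2$ and $C\ge0$ satisfy*

$$\langle p,H(x)-H(x_0)\rangle-\langle q,x-x_0\rangle\le C\|x-x_0\|^2\quad\text{for all }x. \tag{4}$$

*Then $(p,q)$ has a type in $\mathcal R$.*

*Proof.* If $p=0$, then (4) forces $q=0$. Otherwise write $q=z[J]p$, and suppose $z\notin\mathcal R$. For $w\notin\mathcal R$, put $F_w=H-w[J]^*$.

Let $(h,k)$ be an increment of $H$, of type $\zeta\in\mathcal R$. Taking components along $h$ and orthogonal to $h$ gives

$$\|k-w[J]^*h\|^2\ge\big((\operatorname{Re}\zeta-\operatorname{Re}w)^2+(|\operatorname{Im}\zeta|-|\operatorname{Im}w|)^2\big)\|h\|^2\ge\operatorname{dist}(w,\mathcal R)^2\|h\|^2.$$

So every $F_w$ is bounded below. For large $|w|$ it is onto, by the contraction principle. Since $\mathbb C\setminus\mathcal R$ is connected, Lemma 1 shows that $F_z$ is onto.

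For $t>0$, solve $F_z(x_t)=F_z(x_0)+tp$. Then $\|x_t-x_0\|=O(t)$, and (4) gives $t\|p\|^2=O(t^2)$. This is a contradiction. ∎

## 3. Rolled-off passivity in networks

For $|\epsilon|\le\gamma<\infty$, define the circular *segment*

$$\mathcal D(\gamma,\epsilon)=\{z:\ |z|\le\gamma,\ \operatorname{Re}z\ge\epsilon\}.$$

A pair has a type in this segment exactly when $\|y\|\le\gamma\|e\|$ and $\langle e,y\rangle\ge\epsilon\|e\|^2$. A negative $\epsilon$ represents a shortage of passivity.

**Definition 1.** A *rolled-off region* is a finite, nonempty union of segments. Given rolled-off regions $\mathcal K_1,\dots,\mathcal K_N$, a *mode* is a product $\prod_i\mathcal D(\gamma_i,\epsilon_i)$ of one segment from each union. Its matrices are $G=\operatorname{diag}(\gamma_iI_{n_i})$ and $E=\operatorname{diag}(\epsilon_iI_{n_i})$.

A rolled-off region is a region, since any point outside it is joined to infinity by a vertical ray outside it. The $\epsilon$-strongly incrementally $(\mu,\gamma)$-dissipative systems of [5] are those with SRG in

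$$\mathcal K(\mu,\gamma,\epsilon)=\mathcal D(\mu,-\mu)\cup\mathcal D(\gamma,\epsilon),$$

where the second segment is omitted if $\epsilon>\gamma$. A network of these has at most $2^N$ modes. Further segments describe a more gradual roll-off.

For $z\in\mathbb C^N$, put $Z=\operatorname{diag}(z_iI_{n_i})$. Say that $(e,y)$ has type $z$ if each $(e_i,y_i)$ has type $z_i$. Define

$$g_M(z)=\inf\{g\ge0:\ \|y\|\le g\|e-My\|\text{ for all }(e,y)\text{ of type }z\},$$

with $\inf\emptyset=\infty$. The inequality in this definition also gives

$$\|e\|\le(1+g\|M\|)\,\|e-My\|. \tag{5}$$

A *supply rate* is a form $\sigma(e,y)=a\|e\|^2+2b\langle e,y\rangle+c\|y\|^2$ with real coefficients. On pairs of type $\zeta$ it equals $\hat\sigma(\zeta)\|e\|^2$, where $\hat\sigma(\zeta)=a+2b\operatorname{Re}\zeta+c|\zeta|^2$. Suppose that supply rates $\sigma_i$ satisfy

$$\sum_i\sigma_i(e_i,y_i)+\|y\|^2\le g^2\|e-My\|^2\quad\text{for all }e,y\in L_2. \tag{6}$$

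Then $g_M(z)\le g$ wherever all $\hat\sigma_i(z_i)\ge0$. The converse follows from the shift argument of Megretski and Treil [16].

**Lemma 3.** *For each $i$, let $\sigma_{ik}$ be finitely many supply rates, one of which has the form $\gamma_i^2\|e\|^2-\|y\|^2$. Suppose that $\mathcal C_i=\{\zeta:\hat\sigma_{ik}(\zeta)\ge0\text{ for all }k\}$ is nonempty, and that $g>\sup\{g_M(z):z\in\prod_i\mathcal C_i\}$. Then (6) holds with*

$$\sigma_i=\sum_k\lambda_{ik}\sigma_{ik}+\delta\|e_i\|^2$$

*for some $\lambda_{ik}\ge0$ and $\delta>0$.*

*Proof.* For $x=(e,y)$, let $\sigma_0(x)=\|y\|^2-g^2\|e-My\|^2$. Let $\Psi(x)$ be the vector with entries $\sigma_0(x)$ and $\sigma_{ik}(e_i,y_i)$. The closure $W$ of $\{\Psi(x):\|x\|=1\}$ is compact.

The forms are invariant under $S_\tau$, and $S_\tau\to0$ weakly as $\tau\to\infty$. For unit $x,x'$ and $\theta\in[0,1]$, the norm of $\sqrt\theta\,x+\sqrt{1-\theta}\,S_\tau x'$ therefore tends to one, and its image tends to $\theta\Psi(x)+(1-\theta)\Psi(x')$. Hence $W$ is convex.

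Suppose that $W$ meets the nonnegative orthant, and take unit vectors $x^\nu$ with $\lim\Psi(x^\nu)\ge0$. Pass to a subsequence on which each $\|e_i^\nu\|$ converges.

- If $e_i^\nu\to0$, the gain constraint gives $y_i^\nu\to0$. Replace both by zero, and choose any $z_i\in\mathcal C_i$.
- Otherwise, write $y_i^\nu=z_i^\nu[J_i^\nu]e_i^\nu$. Along a further subsequence, $z_i^\nu\to z_i\in\mathcal C_i$. Replace $y_i^\nu$ by $z_i[J_i^\nu]e_i^\nu$.

These changes tend to zero, and the new pairs have type $z$. They satisfy $\sigma_0(x^\nu)\le(g_M(z)^2-g^2)\|e^\nu-My^\nu\|^2$, so $e^\nu-My^\nu\to0$. It follows that $y^\nu\to0$ and $e^\nu\to0$, contradicting $\|x^\nu\|\to1$.

Strict separation now gives a vector $\lambda\ge0$ with $\max_{w\in W}\lambda^\top w<0$. This persists if $\lambda_0$ is increased slightly, so we may assume $\lambda_0>0$. Dividing by $\lambda_0$ proves the lemma. ∎

Apply the lemma to the rates $\pm(|z_i|^2\|e\|^2-\|y\|^2)$ and $\pm(\langle e,y\rangle-\operatorname{Re}z_i\|e\|^2)$, for which $\mathcal C_i=\{z_i,\bar z_i\}$. We obtain

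$$g_M(z)=\inf\{g\ge 0:\ \text{(6) holds for supply rates with all }\hat\sigma_i(z_i)>0\}. \tag{7}$$

In particular, $g_M$ is upper semicontinuous.

In what follows, $I-MZ$ acts on complex signals, which we identify with $L_2\oplus L_2$.

**Lemma 4.** *Let $g_M(z)<\infty$. Then $I-MZ$ is bounded below. For any complex structures $J_i$, it is invertible if and only if both operators $I-M\operatorname{diag}(z_i[J_i])$ and $I-M\operatorname{diag}(z_i[-J_i])$ are invertible.*

*Proof.* The operators

$$J_i^t=\begin{bmatrix}J_i\cos t&-I\sin t\\ I\sin t&-J_i\cos t\end{bmatrix}$$

are complex structures on $L_2\oplus L_2$. Take supply rates from (7), and add (6) over the two copies of $L_2$. As in (5), this shows that $I-(M\oplus M)\operatorname{diag}(z_i[J_i^t])$ is bounded below for each $t$. At $t=0$ it is the direct sum of the two stated operators, and at $t=\pi/2$ it is $I-MZ$. Apply Lemma 1. ∎

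## 4. A rolled-off passivity theorem for networks

**Theorem 1.** *Let $M$ be a stable LTI system, and let $\mathcal K_1,\dots,\mathcal K_N$ be rolled-off regions. The following are equivalent.*

*(a) The network (2) is stable for all $H_i$ with $\operatorname{SRG}(H_i)\subseteq\mathcal K_i$.*

*(b) It is stable for all such $H_i$ which are causal and time-invariant.*

*(c) For every mode, $I-MG$ is invertible on $L_2$, and there exist $g\ge0$, $Q=\operatorname{diag}(q_iI_{n_i})\succeq0$ and $R=\operatorname{diag}(r_iI_{n_i})\succeq0$ such that, for almost all $\omega$,*

$$\begin{bmatrix}QG^2-2RE&R\\ R&I-Q\end{bmatrix}\preceq g^2\begin{bmatrix}I\\-M(j\omega)^*\end{bmatrix}\begin{bmatrix}I&-M(j\omega)\end{bmatrix}. \tag{8}$$

*When these hold, the supremum of $\Gamma(H)$ over the class in (a) is the maximum, over modes, of the infimum of $g$ in (8). It is attained by causal, time-invariant systems. Moreover, the closed loop is causal whenever the $H_i$ are.*

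The multipliers $Q$ and $R$ may differ between modes. Inequality (8) is affine in $(Q,R,g^2)$, so for rational $M$ the KYP lemma gives one semidefinite program per mode. No condition is placed on the scaled couplings $\tau M$, $\tau<1$, which may give unstable networks (Example 2).

Sufficiency is a consequence of the next result, which applies to regions of any shape.

**Theorem 2.** *Let $M$ be a stable LTI system, and let $\mathcal K=\prod_i\mathcal K_i$ be a product of regions. The network (2) is stable for all, possibly noncausal, $H_i$ with $\operatorname{SRG}(H_i)\subseteq\mathcal K_i$ if and only if*

$$I-MZ\text{ is invertible and }g_M(z)<\infty\quad\text{for every }z\in\mathcal K. \tag{9}$$

*In that case $\sup_H\Gamma(H)=\max_{\mathcal K}g_M$, and the closed loop is causal whenever the $H_i$ are.*

The absence of holes cannot simply be dropped. With $N=1$ and $M=-1$, condition (9) holds on the circle $|z|=2$. This circle contains the SRG of $2S_1$, but $I+2S_1$ is not onto.

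We first prove Theorem 2, by showing that failure of existence in a nonlinear network forces the same failure in a linear one. We then construct the causal, time-invariant systems needed for Theorem 1.

### 4.1 Existence, gain and causality

*Proof of Theorem 2.* Assume (9). By upper semicontinuity, $g=\max_{\mathcal K}g_M$ exists and is finite. Every increment of $H$ has a type in $\mathcal K$, so any two solutions of (2) satisfy $\|y-y'\|\le g\|u-u'\|$. By (5), the Lipschitz map $F=I-MH$ is bounded below, and hence has closed range.

Suppose that $F$ is not onto. By Edelstein's theorem, some $v$ outside its range has a nearest point $F(e^0)$ in the range. With $\nu=v-F(e^0)\ne0$, we have, for a constant $C$ and all $e$,

$$\langle\nu,F(e)-F(e^0)\rangle\le\tfrac12\|F(e)-F(e^0)\|^2\le C\|e-e^0\|^2.$$

Put $p=-M^*\nu$ and $q=-\nu$. Varying only $e_i$ gives (4) for $H_i,p_i,q_i$. By Lemma 2 and (3), $q_i=z_i[J_i]p_i$ for some $z_i\in\mathcal K_i$ and complex structure $J_i$.

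With $L=\operatorname{diag}(z_i[-J_i])$, this reads $(I-ML)^*\nu=0$. But $I-ML$ is invertible by Lemma 4, a contradiction. Hence the network is stable, and $\Gamma(H)\le g$.

Now let the $H_i$ be causal. Fix $T$ and a solution $F(e)=u$. Causality allows us to define $\tilde H=\operatorname{diag}(\tilde H_i)$ by

$$H(e+S_Tv)=H(e)+S_T\tilde H(v).$$

Then $\operatorname{SRG}(\tilde H_i)\subseteq\mathcal K_i$, so $v-M\tilde H(v)=w$ has a solution for every $w$. It follows that $e+S_Tv$ is the unique solution for the input $u+S_Tw$. Changing the input after time $T$ therefore leaves $P_Te$ and $P_Ty$ unchanged.

Conversely, fix $z\in\mathcal K$. Choose a sequence of nonzero, compactly supported pairs of type $z$ whose ratios $\|y\|/\|e-My\|$ tend to $g_M(z)$. Delay them into the successive intervals of a partition of $[0,\infty)$; this preserves the ratios. Apply (3) on each interval, and let $J_i$ be the direct sum of the resulting complex structures. Then $L=\operatorname{diag}(z_i[J_i])$ belongs to the class, and $\Gamma(L)\ge g_M(z)$.

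If all networks in the class are stable, then $g_M(z)<\infty$, and Lemma 4 shows that $I-MZ$ is invertible. The gain formula follows as well. ∎

### 4.2 Causal, time-invariant worst cases

We first restore causality. Repetition and delay are the usual tools for gain bounds [17]. A conformal map lets us respect the passivity bound too.

**Lemma 5.** *Let $z$ belong to a mode $\prod_i\mathcal C_i$, and let $0\le g<g_M(z)$. There exist $\ell>0$, causal linear operators $\Delta_i$ on $L_2[0,\ell]$ with SRGs in $\mathcal C_i$, and $v\in L_2[0,\ell]$, such that $\Delta=\operatorname{diag}(\Delta_i)$ satisfies*

$$\|\Delta v\|>g\|v-M\Delta v\|.$$

*Proof.* Choose a compactly supported pair $(e,y)$ of type $z$ with $\|y\|>g\|e-My\|$. Let $\delta>0$ and $\xi=m^{-1/2}(1,\dots,1)\in\mathbb R^m$. We claim that, for large $m$, there are lower triangular complex matrices $A_i$ with real diagonal such that

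$$\|A_i\|\le\gamma_i,\qquad A_i+A_i^*\succeq2\epsilon_iI,\qquad |A_i\xi-z_i\xi|\le\delta. \tag{10}$$

If $\mathcal C_i$ is a point, take $A_i=\gamma_iI$. Otherwise, let $\phi$ map the unit disc conformally onto the interior of $\mathcal C_i$, with $\phi(0)$ real. Choose $|\zeta|<1$ with $|\phi(\zeta)-z_i|<\delta$.

The function $f(\lambda)=\phi(\zeta\lambda)=\sum_kf_k\lambda^k$ has absolutely summable coefficients and maps the unit circle into $\mathcal C_i$. Let $A_i$ be the lower triangular Toeplitz matrix with first column $(f_0,\dots,f_{m-1})$. It is a compression of multiplication by $f$ on the circle, which gives the first two bounds. The third holds for large $m$, because the partial sums of $\sum_kf_k$ converge to $\phi(\zeta)$.

Take $T$ beyond the supports of $e$ and $y$, and write $y_i=z_i[J_i]e_i$ on $L_2[0,T]$. Identify $L_2[0,mT]$ with $\mathbb R^m\otimes L_2[0,T]$, and set

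$$\Delta_i=\operatorname{Re}A_i\otimes I+\operatorname{Im}A_i\otimes J_i,\qquad v=\xi\otimes e,$$

with real and imaginary parts taken entrywise. Each $\Delta_i$ is block lower triangular with scalar diagonal blocks, so it is causal. When $J_i$ is regarded as multiplication by $j$, it equals $A_i\otimes I$. Thus (10) gives $\operatorname{SRG}(\Delta_i)\subseteq\mathcal C_i$ and $\|\Delta v-\xi\otimes y\|\le\delta\|e\|$.

Finally, $\|\xi\otimes y\|=\|y\|$, and

$$\|v-M(\xi\otimes y)\|=\Big\|m^{-1/2}\sum_{k=0}^{m-1}S_{kT}(e-My)\Big\|\to\|e-My\|\quad\text{as }T\to\infty.$$

Choose $\delta$ small, then $m$ large, then $T$ large. ∎

Replacing a time-varying perturbation by a nonlinear time-invariant one is a known device for non-incremental gain bounds [21]. Here the replacement must respect both bounds on *all* increments. We use a system which averages a time-varying operator over starting times determined by the input energy.

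**Lemma 6.** *For each segment $\mathcal D=\mathcal D(\gamma,\epsilon)$, there is a causal, time-invariant operator $U$ on $L_2$, with SRG in $\mathcal D$, which has the following property. Let $\Delta$ be any causal linear operator on some $L_2[0,\ell]$ with SRG in $\mathcal D$. Let $v\in L_2[0,\ell]$ and $\delta>0$. Then there are $\tau_0,\alpha_0>0$ such that, whenever $\tau\ge\tau_0$ and $0<\alpha\le\alpha_0$, some $x\in L_2$ satisfies*

$$\|U(x+\alpha S_\tau v)-U(x)-\alpha S_\tau\Delta v\|\le\delta\alpha. \tag{11}$$

*Proof.* If $\epsilon=\gamma$, take $U=\gamma I$. Otherwise put $c=(\gamma+\epsilon)/2$ and $\eta_0=(\gamma-\epsilon)/2$.

For a bounded function $\eta\ge0$, write $\|h\|_\eta^2=\int\eta|h|^2\,dt$. Say that a pair $(h,y)$ has *margin* $\eta$ if, for all $f$,

$$\langle h,y\rangle\ge\epsilon\|h\|^2+\|h\|_\eta^2,\qquad 2\langle f,y\rangle\le\gamma(\|f\|^2+\|h\|^2)-\|f\|_\eta^2-\|h\|_\eta^2. \tag{12}$$

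An operator has margin $\eta$ if all its increments do. Margin zero means that the SRG lies in $\mathcal D$, and $cI$ has margin $\eta_0$. The inequalities (12) are preserved by scaling the pair, by concatenating pairs and margins on disjoint time intervals, and by averaging $y$ and $\eta$ with $h$ fixed. They also give the following rule.

> (∗) If $(h,y)$ has margin $\eta+\eta'$, and $|\langle f,r\rangle|\le\|f\|_{\eta'}\|h\|_{\eta'}$ for all $f$, then $(h,y+r)$ has margin $\eta$.

*Step 1: bounded copies of linear operators.* The operator $(1-\theta)\Delta+\theta cI$ has margin $\theta\eta_0$. By separability, there is therefore a sequence $(v_k,\Delta_kv_k)$, $k\ge1$, dense among all the pairs $(v,\Delta v)$ in the statement, in which $\Delta_k$ is causal and linear on $L_2[0,\ell_k]$ with constant margin $2\eta_k\in(0,\eta_0]$. Extending by $cI$, we may assume $\ell_k\ge1$.

Put $B_k=\Delta_k-cI$. Choose a smooth, nonincreasing $\chi_k:[0,\infty)\to[0,1]$, equal to one near zero, such that

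$$4\|B_k\|^2\int_0^\infty a\,\chi_k'(a)^2\,da\le\eta_k^2,\qquad \int_0^\infty\chi_k(a)^2\,da\le\frac{2^{-k}\eta_k\eta_0}{36}.$$

To do so, take $\chi_k(a)=\chi(L^{-1}\log a+L)$, where $\chi$ falls smoothly from one to zero on $[-1,0]$. Both integrals tend to zero as $L\to\infty$.

Define the causal operator

$$\Phi_k(x)(t)=\chi_k(\|P_tB_kx\|^2)\,(B_kx)(t).$$

It agrees with $B_k$ near zero. The substitution $a=\|P_tB_kx\|^2$ gives $\|\Phi_k(x)\|^2\le\int\chi_k^2$.

Put $y_\lambda=B_k(x+\lambda h)$ and $a_\lambda(t)=\|P_ty_\lambda\|^2$. Differentiating in $\lambda$ gives $\Phi_k(x+h)-\Phi_k(x)=\bar\chi B_kh+r$, where

$$\bar\chi(t)=\int_0^1\chi_k(a_\lambda(t))\,d\lambda,\qquad r(t)=2\int_0^1\chi_k'(a_\lambda(t))\,\langle P_ty_\lambda,B_kh\rangle\,y_\lambda(t)\,d\lambda.$$

Cauchy–Schwarz and the substitution $a=a_\lambda(t)$ give $\|r\|\le\eta_k\|h\|$.

The function $\bar\chi$ is nonincreasing with values in $[0,1]$. Hence $cI+\bar\chi B_k$ is an average of the operators

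$$cI+P_TB_k=P_T\Delta_kP_T+c(I-P_T),$$

each of which has margin $2\eta_k$. By (∗), $cI+\Phi_k$ has margin $\eta_k$.

*Step 2: definition of $U$.* Partition $[1,\infty)$ into successive intervals $[\tau_k,\tau_k+\ell_k)$. Let $\Phi$ be the direct sum of the zero operator on $[0,1)$ and a shifted copy of $\Phi_k$ on the $k$th interval. Let $\eta$ equal $\eta_0$ on $[0,1)$ and $\eta_k$ on the $k$th interval. Then $cI+\Phi$ has margin $\eta$, and

$$|\langle f,\Phi(x)\rangle|\le\tfrac16\sqrt{\eta_0}\,\|f\|_\eta\quad\text{for all }f,x. \tag{13}$$

In particular, $\Phi$ is Lipschitz and has bounded range. Set $\Phi^s=S_s\Phi S_s^*$, and define

$$\psi_x(s)=\exp(-\|P_sx\|^2),\qquad w_x=-\psi_x'=|x|^2\psi_x,\qquad U(x)=cx+\int_0^\infty w_x(s)\,\Phi^s(x)\,ds.$$

The integral exists because $s\mapsto\Phi^s(x)$ is bounded and continuous, and $\int w_x\le1$.

The output on $[0,T]$ involves only $s\le T$, and depends only on $P_Tx$. Thus $U$ is causal. It is time-invariant because $w_{S_\tau x}=S_\tau w_x$ and $\Phi^{s+\tau}S_\tau=S_\tau\Phi^s$.

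*Step 3: the SRG of $U$.* Fix $x$ and $h$, and write $w=w_x$, $\psi=\psi_x$. Freezing the weight gives the operator $V=cI+\int w(s)\Phi^s\,ds$. This is an average of the operators $cI+\Phi^s$ and of $cI$, the latter with weight $\psi(\infty)$. It therefore has margin

$$\bar\eta(t)=\eta_0\psi(t)+\int_0^tw(s)\,\eta(t-s)\,ds.$$

The map $\lambda\mapsto w_{x+\lambda h}$ is differentiable in $L_1$. Its derivative at zero is

$$\dot w=2\psi\,(x^\top h-|x|^2A),\qquad A(s)=\langle P_sx,h\rangle.$$

Consequently,

$$U(x+\lambda h)-U(x)=V(x+\lambda h)-V(x)+\lambda r+o(\lambda),\qquad r=\int\dot w(s)\Phi^s(x)\,ds. \tag{14}$$

Integration by parts gives

$$\int wA^2\le2\int\psi A\,x^\top h\le2\Big(\int wA^2\Big)^{1/2}\|h\|_\psi,$$

so $(\int wA^2)^{1/2}\le2\|h\|_\psi$. Also $|\dot w|\le2\sqrt w\,(\sqrt\psi\,|h|+\sqrt w\,|A|)$. Using (13) and Cauchy–Schwarz,

$$|\langle f,r\rangle|\le\sqrt{\eta_0}\,\|h\|_\psi\Big(\int w(s)\|S_s^*f\|_\eta^2\,ds\Big)^{1/2}\le\|h\|_{\bar\eta}\|f\|_{\bar\eta}.$$

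By (∗) and (14), the quotient $(U(x+\lambda h)-U(x))/\lambda$ is within $o(1)$ of the set

$$\Omega_h=\{y:(h,y)\text{ has margin zero}\}.$$

This set does not depend on $x$, and is an intersection of closed half-spaces $\langle f,y\rangle\le b$. For each of them, $\lambda\mapsto\langle f,U(x+\lambda h)\rangle$ is continuous by (14), and its upper right Dini derivative is everywhere at most $b$. Hence $U(x+h)-U(x)\in\Omega_h$, and $\operatorname{SRG}(U)\subseteq\mathcal D$.

*Step 4: proof of (11).* Let $h=\alpha S_{\tau_k}v_k$. For $0<d<1$, let $x_d$ be a pulse supported in $[0,d]$ with energy $1/d$. Since $\Phi$ ignores its input on $[0,1)$,

$$U(x_d+h)-U(x_d)=ch+\int w_{x_d+h}(s)\,\Phi^s(h)\,ds.$$

The weight has mass $1-\exp(-1/d)$ in $[0,d]$ and total mass at most one. As $d\to0$, the right side therefore tends to $ch+\Phi(h)$. This equals $\alpha S_{\tau_k}\Delta_kv_k$ for all small $\alpha$.

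Choose $k$ with $\gamma\|v-v_k\|+\|\Delta v-\Delta_kv_k\|<\delta$. Since $U$ is $\gamma$-Lipschitz, (11) follows for $\tau=\tau_k$. Time invariance gives it for all larger $\tau$. ∎

*Proof of Theorem 1.* By Parseval's identity and shift invariance, (8) is equivalent to (6) with

$$\sigma_i=q_i(\gamma_i^2\|e_i\|^2-\|y_i\|^2)+2r_i(\langle e_i,y_i\rangle-\epsilon_i\|e_i\|^2).$$

Assume (c), and let $\mathcal C$ be a mode. Then $g_M\le g$ on $\mathcal C$, so $I-MZ$ is bounded below there by Lemma 4. The mode is convex and contains $(\gamma_1,\dots,\gamma_N)$. Lemma 1 therefore shows that $I-MZ$ is invertible throughout $\mathcal C$. The modes cover $\prod_i\mathcal K_i$, so Theorem 2 gives (a), causality and the upper bound on the gain.

Clearly (a) implies (b).

Assume (b), and fix a mode $\mathcal C$. The choice $H_i=\gamma_iI$ shows that $I-MG$ is invertible. Let $U=\operatorname{diag}(U_i)$, where $U_i$ is given by Lemma 6 for the $i$th segment.

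For $z\in\mathcal C$ and $0\le g<g_M(z)$, take $\Delta$ and $v$ from Lemma 5. Apply (11) at each node with a common $\tau$ and $\alpha$. This gives two solutions of (2), with $H=U$, for which

$$y'-y=\alpha(S_\tau\Delta v+r),\qquad u'-u=\alpha\big(S_\tau(v-M\Delta v)-Mr\big),\qquad\|r\|\le\sqrt N\delta.$$

For small $\delta$, we have $\|y'-y\|>g\|u'-u\|$. Hence $\sup_{\mathcal C}g_M\le\Gamma(U)$, which is finite by (b).

Lemma 3 now gives (8) for every $g>\Gamma(U)$. This proves (c), and shows that the upper bound on the gain is attained by the operator $U$ of one of the modes. ∎

### 4.3 Constant coupling

**Corollary 1.** *If $M$ is a constant matrix, then (9) holds if and only if $e=My$ has no nonzero solution with a type in $\mathcal K$.*

*Proof.* A nonzero solution of type $z$ gives $g_M(z)=\infty$.

Conversely, if $g_M(z)=\infty$, there are pairs of type $z$ with $\|y^\nu\|=1$ and $e^\nu-My^\nu\to0$. The scalar components of each pair span a space of dimension at most $2\sum_i n_i$. Map these spaces isometrically into one fixed finite-dimensional subspace of $L_2(\mathbb R)$. This preserves types and commutes with $M$. A subsequence then converges to a nonzero solution of type $z$.

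Finally, if $g_M(z)<\infty$, the square matrix $I-MZ$ is bounded below by Lemma 4, and so is invertible. ∎

For lossless coupling there is a closed form. Given regions $\mathcal K_i=\mathcal K(\mu_i,\gamma_i,\epsilon_i)$, let $G_k$ be block diagonal, with $k$th block $\mu_kI$ and other blocks $\max(\mu_i,\gamma_i)I$. Let $\varrho$ denote the spectral radius.

**Corollary 2.** *Let $M$ be a constant skew-symmetric matrix with zero diagonal blocks.*

*(i) Suppose that all $\epsilon_i\ge0$, and that at most one is zero. If*

$$\varrho(MG_k)<1\quad\text{for }k=1,\dots,N, \tag{15}$$

*then (2) is stable for all $H_i$ with SRG in $\mathcal K_i$.*

*(ii) Suppose that $n_i=1$ and $0<\mu_i\le\gamma_i$ for all $i$, and that the graph of $M$ is connected. If $\varrho(MG_k)>1$ for some $k$, then, for all sufficiently small $\epsilon_i>0$, some causal, time-invariant $H_i$ with SRG in $\mathcal K_i$ make (2) unstable.*

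For the negative feedback of two systems, $M=\left[\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right]$, and (15) is exactly (1). So part (i) contains [5, Thm. 1].

*Proof.* (i) Let $e=My$ have type $z\in\prod_i\mathcal K_i$. Suppose first that $|z_k|\le\mu_k$ for some $k$. Then $y=G_k^{1/2}w$ for some $w$ with

$$\|w\|\le\|G_k^{1/2}e\|=\|G_k^{1/2}MG_k^{1/2}w\|\le\varrho(MG_k)\|w\|.$$

Here we used that the norm of a skew-symmetric matrix is its spectral radius. Thus $y=e=0$.

Otherwise, $0=\langle e,y\rangle\ge\sum_i\epsilon_i\|e_i\|^2$. All but at most one of the pairs $(e_i,y_i)$ vanish, and the last vanishes because its diagonal block is zero. Apply Corollary 1 and Theorem 2.

(ii) Let $V$ be a nonempty set of nodes, let $l\notin V$, and put $b=M_{Vl}$. Call a real diagonal matrix $D$, indexed by $V$, *admissible* if all $D_{ii}>1/\gamma_i$. The matrix $X=D-jM_{VV}$ is Hermitian. For $\theta>0$, put

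$$\kappa(\theta)=b^\top(\theta I-jX)^{-1}b.$$

It suffices to find such data with $|\kappa(\theta)|>1/\mu_l$. Indeed, set $z_i=(\theta-jD_{ii})^{-1}$ on $V$, $z_l=-1/\kappa(\theta)$, and $z_i=0$ elsewhere. Then $z\in\prod_i\mathcal K_i$ for all small $\epsilon_i$. The vector with $y_l=1$, $y_V=(\theta I-jX)^{-1}b$ and other entries zero satisfies $y=ZMy$. So $I-MZ$ is singular, and Theorems 1 and 2 give the conclusion.

Call $V$ *resonant* if $X$ is singular for some admissible $D$. Suppose first that no proper subset of the nodes is resonant. With $\varrho=\varrho(MG_k)>1$, the matrix $\varrho G_k^{-1}-jM$ is singular. Take $l=k$, let $V$ be the remaining nodes, and let $D$ be the restriction of $\varrho G_k^{-1}$. Then $X$ is invertible, and the Schur complement gives $b^\top X^{-1}b=\varrho/\mu_k$. Hence $|\kappa(\theta)|>1/\mu_k$ for small $\theta$.

Otherwise, take a minimal resonant proper subset $V$. By connectedness, we can choose $l$ with $b\ne0$. By minimality, a nonzero null vector of an admissible $X$ has no zero entry. The kernel of a singular $X$ is therefore spanned by one unit vector $v$. If $b^\top v\ne0$, then $|\kappa(\theta)|\to\infty$ as $\theta\to0$, and we are done.

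It remains to exclude the possibility that $b^\top v=0$ for every admissible singular $X$. Fix one, and write $b=Xp$. Its simple zero eigenvalue depends smoothly on $D$, with gradient $(|v_i|^2)_i$. For each real diagonal $\Lambda$ with $v^*\Lambda v=0$, the implicit function theorem gives admissible singular matrices $X+t\Lambda+o(t)$, with null vectors $v_t\to v$. Then

$$0=b^\top v_t=p^*Xv_t=-t\,p^*\Lambda v+o(t).$$

Thus $p^*\Lambda v=0$ whenever $v^*\Lambda v=0$, so $(\bar p_iv_i)_i$ is a multiple of $(|v_i|^2)_i$. This makes $p$ a multiple of $v$, and so $b=0$, a contradiction. ∎

## 5. Feedback examples

In each example, all the systems have SRG in the same region $\mathcal K(\mu,\gamma,\epsilon)$.

**Example 1 (a lossless triangle).** Let $0<\mu<\gamma$ and $0<\epsilon\le\gamma$, and take

$$M=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

Condition (15) becomes $\gamma^2+2\mu\gamma<1$. If the reverse strict inequality holds, the class contains an unstable network for small $\epsilon$. In particular, checking (1) on each edge is not enough.

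Compare this with a single inequality (6) whose supply rates are valid on the whole region. Each $\hat\sigma_i$ is affine in $(\operatorname{Re}z,|z|^2)$. It is nonnegative at $0$, at $-\mu$ and at $\epsilon+j\sqrt{\gamma^2-\epsilon^2}$, and hence on the segment $j[0,h]$, where

$$h^2=\frac{\mu(\gamma^2+\mu\epsilon)}{\mu+\epsilon}.$$

For any nonzero skew-symmetric $M$, the choice $z_i=j/\varrho(M)$ makes $I-MZ$ singular. A single inequality therefore requires $h\varrho(M)<1$. The same averaging puts $jh$ in the SRG of the class of operators $\operatorname{diag}(H_i)$, so the test of [18], applied to this class, has the same limitation.

As $\epsilon\to0$, we have $h\to\gamma$, and only the small gain threshold remains. For the triangle it is $\gamma=1/\sqrt3$, whereas (15) allows $\gamma$ to approach one as $\mu\to0$. For two systems the thresholds are $1$ and $1/\mu$, so their ratio is unbounded.

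**Example 2 (a ring).** Let $N\ge2$, with $e_1=u_1-y_N$ and $e_i=u_i+y_{i-1}$ for $i>1$. Suppose $\mu\le\gamma$ and $0\le\epsilon\le1\le\gamma$. Every network in the class is stable if and only if

$$\mu\gamma^{N-1}<1\qquad\text{and}\qquad\epsilon>\cos(\pi/N).$$

The argument follows the one for the secant condition [22]. A nonzero solution of $e=My$, with types $|z_i|e^{\pm j\theta_i}$ and $\theta_i\in[0,\pi]$, has $\prod_i|z_i|=1$. The triangle inequality for angles gives $\sum_i\theta_i\ge\pi$. The first condition excludes $|z_i|\le\mu$. Concavity of the cosine on $[0,\pi/2]$ then gives $\epsilon^N\le\prod_i\cos\theta_i\le\cos^N(\pi/N)$, which the second excludes.

If the first condition fails, take $z=(-\gamma^{1-N},\gamma,\dots,\gamma)$. If the second fails, take all $z_i=e^{j\pi/N}$. In both cases $I-MZ$ is singular.

For instance, $N=3$ and $(\mu,\gamma,\epsilon)=(0.56,\,4/3,\,0.51)$ satisfy both conditions. With $M$ replaced by $\frac34M$, the points $z_i=\frac43e^{j\pi/3}$ violate (9). Stability of this class cannot be proved by raising the coupling gain from zero.

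**Example 3 (the cost of exactness).** Fix $(\mu,\gamma,\epsilon)=(3,5,0)$ and $n_i=2$. We show that deciding statement (a) of Theorem 1 is coNP-hard for constant rational $M$. Thus, unless P = NP, no polynomial-time test can replace the enumeration of modes.

The NP-complete partition problem [23] asks whether positive integers $a_1,\dots,a_N$, with sum $A$, have a subfamily with sum $A/2$. Put $p=(-12+9j)/5$ and $w=A(p+5j)/2$. Let $W$ be the real $2\times2$ matrix of multiplication by $w$, and define

$$(My)_i=W^{-1}\sum_ka_ky_k.$$

On the region, the function $\varphi(z)=-4\operatorname{Re}z+3|\operatorname{Im}z|$ is at most $15$, with equality only at $p$, $\bar p$ and $\pm5j$.

A nonzero solution of $e=My$ with types $z_k$ in the region has all $e_i$ equal to some $e_0\ne0$, and $We_0=\sum_ka_ky_k$. Components along $e_0$ and orthogonal to it give

$$\operatorname{Re}w=\sum_ka_k\operatorname{Re}z_k,\qquad \operatorname{Im}w\le\sum_ka_k|\operatorname{Im}z_k|.$$

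Hence $15A=\varphi(w)\le\sum_ka_k\varphi(z_k)$. Every $\operatorname{Re}z_k$ is therefore $0$ or $-12/5$, and the first equation gives a partition.

Conversely, a partition gives $z_k\in\{p,5j\}$ with $\sum_ka_kz_k=w$. The corresponding $2\times2$ gains produce a nonzero solution. By Corollary 1, statement (a) holds exactly when there is no partition.

## 6. Conclusions

For stable LTI coupling, Theorem 1 identifies exactly what rolled-off passivity of the components implies about stability and incremental gain of a network. Each mode needs its own constant multipliers, and knowing that the components are causal and time-invariant does not weaken the requirement. For constant lossless coupling with strict passivity at all but one node, the inequalities (1) extend to the spectral radius conditions (15).

Two questions remain open here. We have not shown that the worst-case systems can be chosen with fading memory. For the general regions of Theorem 2, our proof of necessity uses noncausal operators, and the exact condition for causal ones may be weaker.
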